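# The cost of a single trading barrier in order books with stochastic liquidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Large purchases in a limit order book are often organised around a barrier: the trader waits on one side of it and buys on the other. For block-shaped books with diffusive depth, Fruth, Schöneborn, and Urusov proved that this structure is optimal under a convexity condition. They also showed that it can fail under stochastic liquidity. We determine how much a risk-neutral trader who only buys can lose by keeping to a barrier when depth is Markovian.

Let $\Lambda$ be the total resilience over the trading horizon. The worst-case ratio of the best barrier cost to the optimal cost is $\Lambda/2+O(\log\Lambda)$ as $\Lambda\to\infty$. This holds over all discrete-time models, and over continuous-time models whose illiquidity has continuous paths and an integrable maximum. The lower bound uses bounded, degenerate, time-inhomogeneous diffusions and an initially undisturbed book. Over all models and grids with $N+1$ dates, the worst case is of order $1+\min\{\Lambda,\log N\}$. In discrete time, allowing a second wait region brings the ratio down to at most $4$.

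## 1 Introduction

The depth of an order book fluctuates, and a trader with a large order has to decide when it is good enough to buy. The standard rule compares the price deviation left by her earlier purchases with the quantity still to be bought. If this ratio is below a barrier, which depends on time and current liquidity, she buys until the barrier is reached. Otherwise she waits. This is the wait region / buy region (WR-BR) structure.

Fruth, Schöneborn, and Urusov (2019) establish this structure for diffusive liquidity under a condition that makes the cost functional convex. They give discrete-time examples with a second wait region (WR-BR-WR structure), and they ask how far one can go beyond convexity. We study the quantitative form of this question. If the best barrier were always within a few percent of the optimum, their theorem would survive the loss of convexity for most purposes.

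We show that it does not survive up to any constant factor. Write $\Lambda$ for the integral of the resilience speed over the horizon. For $\Lambda\ge2$ we construct a bounded diffusion in which every barrier strategy costs at least
$$\tfrac12\Lambda-\log\Lambda-2$$
times the optimum. The book is initially undisturbed, and the barrier may be an arbitrary function chosen with knowledge of the initial state.

The example is extremal to leading order. In every Markovian model with $N+1$ trading dates, a barrier obtained by backward recursion costs at most
$$\tfrac12\min\{\Lambda,\log N\}+6$$
times the optimum. The bound $\Lambda/2+6$ carries over to continuous time when illiquidity has continuous paths and an integrable maximum. On suitable grids, our example also gives the order $\min\{\Lambda,\log N\}$. Finally, in discrete time some WR-BR-WR rule is always within a factor $4$ of the optimum. The second wait region is therefore both necessary and sufficient for a guarantee that is uniform over discrete-time models.

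The example is a worst case and is not meant to be realistic. Its volatility vanishes on parts of the state space and is unbounded near finitely many times. Its depth also ranges over very many orders of magnitude. We show that this last feature cannot be avoided if the loss is to be of order $\Lambda$.

The block-shaped book with exponential resilience goes back to Obizhaeva and Wang (2013); see also Alfonsi, Fruth, and Schied (2010). Deterministically varying depth is treated by Fruth, Schöneborn, and Urusov (2014) and Bank and Fruth (2014).

Work on random liquidity has taken several directions. Chen, Kou, and Wang (2018) give a partitioning algorithm for depth driven by a Markov chain. Ackermann, Kruse, and Urusov (2021a,b) allow trading in both directions, which leads to quadratic value functions under their structural assumptions. Chevalier, Hafsi, Ly Vath, and Pulido (2025) study the free boundary in a different model, with regime switching and a stochastic volume effect. Non-convex singular control also appears in De Angelis, Ferrari, and Moriarty (2015), and the contrast between barriers and bands is familiar from dividend problems, e.g., Azcue and Muler (2005). We know of no earlier bounds on the loss from a barrier in the present model.

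Section 2 compares our results with the closest earlier ones. Sections 3 and 4 introduce the model and barrier strategies. Section 5 contains the upper bound, Section 6 the example, and Section 7 the result on two wait regions. Section 8 concludes. The main proofs are in Appendices A to D.

## 2 Connection to previous work

We abbreviate Fruth, Schöneborn, and Urusov (2019) by FSU.

**Model.** We use the one-sided model of FSU without change. The scaling property and the notions of wait and buy regions are taken from there.

**Topic 1: When a barrier is optimal.** For $dK_t=\mu(t,K_t)\,dt+\sigma(t,K_t)\,dW_t$, Theorem 5.2 of FSU gives WR-BR structure under integrability conditions and the sign condition
$$\frac{2\rho_t}{K_t}+\frac{\mu(t,K_t)}{K_t^2}-\frac{\sigma^2(t,K_t)}{K_t^3}>0. \tag{1}$$
Our Theorem 5.1 says what remains true without (1). Its proof does not use convexity.

**Topic 2: When a barrier is not optimal.** Section 7 of FSU contains counterexamples with three trading dates, and Fruth (2011) gives a two-scenario example in continuous time. From FSU we take the idea that waiting can be valuable because later trades react to new information.

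With three dates, however, a barrier fitted to the initial state loses nothing. It can reproduce any first trade, and a barrier is optimal at the second date by Proposition 7.1 of FSU. Our example instead brings traders with different histories into the same liquidity state, and it lets the resulting losses compound.

## 3 Model description

Fix a horizon $T>0$ and a filtered probability space.

**Standing Assumption.** The illiquidity $K$ is a possibly time-inhomogeneous Markov process with respect to the filtration. It takes values in $(0,\infty)$ and has finite first moments from every starting point. The resilience speed $\rho:[0,T]\to(0,\infty)$ is deterministic and integrable.

We put $\Lambda:=\int_0^T\rho_t\,dt$. The words increasing and decreasing are used in the weak sense.

A strategy for buying $x>0$ shares is an adapted, increasing, left-continuous process $\Theta$ with $\Theta_0=0$, together with a last trade at $T$ such that $\Theta_{T+}=x$. The remaining position is $X=x-\Theta$. The price deviation and the expected cost are given by
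$$dD_t=-\rho_tD_t\,dt+K_t\,d\Theta_t,\quad D_0=\delta\ge0,\qquad J(\Theta)=\mathbb E\int_{[0,T]}\Big(D_t+\frac{K_t}{2}\Delta\Theta_t\Big)d\Theta_t .$$
Solving for $D$ gives
$$J(\Theta)=\mathbb E\Big[\delta\int e^{-\int_0^t\rho}\,d\Theta_t+\frac12\iint K_{s\wedge t}\,e^{-|\int_s^t\rho|}\,d\Theta_s\,d\Theta_t\Big]. \tag{2}$$
Let $U^{cts}(\delta,x,\kappa)$ be the infimum of $J$ when $K_0=\kappa$. Let $U^{dis}$ be the infimum over strategies that trade only on a given grid $0=t_0<\dots<t_N=T$.

In discrete time we index quantities by $n$ instead of $t_n$. We write $\xi_n$ for the trade and $a_n=\exp(-\int_{t_n}^{t_{n+1}}\rho)$. Dynamic programming gives $U^{dis}=U_0$, where $U_N(\delta,x,\kappa)=\delta x+\kappa x^2/2$ and
$$\begin{aligned}W_n(\delta,x,\kappa)&=\mathbb E_{t_n,\kappa}\,U_{n+1}(a_n\delta,x,K_{n+1}),\\ U_n(\delta,x,\kappa)&=\min_{0\le\xi\le x}\Big\{\Big(\delta+\frac\kappa2\xi\Big)\xi+W_n(\delta+\kappa\xi,x-\xi,\kappa)\Big\}.\end{aligned} \tag{3}$$

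## 4 Definition of barrier strategies

Let $Z=D/X$, with $Z=\infty$ when $X=0$. FSU work with the reciprocal ratio, so their barrier $c$ corresponds to $1/\beta$ below.

**Definition 4.1 (Barrier strategy).** Let $\beta:[0,T)\times(0,\infty)\to[0,\infty]$. A strategy *follows the barrier* $\beta$ if, almost surely,

- (B1) $Z_{t+}\ge\beta(t,K_t)$ for all $t<T$;
- (B2) $Z_{t+}\le\inf_{h>0}\sup_{|s-t|<h}\beta(s,K_s)$ for $d\Theta$-almost all $t<T$.

We write $U_b^{cts}(\delta,x,\kappa)$ for the infimum of $J$ over all strategies that follow some barrier.

Condition (B1) makes the trader leave the buy region at once, and (B2) stops her at its boundary. The envelope in (B2) enlarges the class so as to accommodate irregular barriers.

In discrete time we take $\beta$ Borel and zero off the grid. Following the barrier then means
$$\xi_n=\frac{(\beta X_n-D_n)^+}{K_n+\beta},\qquad \beta=\beta(t_n,K_n),\quad n<N, \tag{4}$$
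with $\xi_n=X_n$ if $\beta=\infty$. This is the rule in Proposition B.1 of FSU. Let $U_b^{dis}$ be the infimum of $J$ over these rules. Then
$$U^{cts}\le U^{dis},\qquad U_b^{cts}\le U_b^{dis}. \tag{5}$$

## 5 The approximate WR-BR theorem

**Theorem 5.1 (Upper bound).**

(a) For every grid there is a barrier whose rule (4) costs at most
$$\Big(\tfrac12\min\{\Lambda,\log N\}+6\Big)\,U^{dis}(\delta,x,\kappa)$$
from every initial state.

(b) If $K$ has continuous paths and $\mathbb E\sup_{t\le T}K_t<\infty$, then $U_b^{cts}\le(\Lambda/2+6)\,U^{cts}$.

(c) If, in addition to the assumptions of (a) or (b), $K$ stays in $[\kappa_{\min},\kappa_{\max}]\subset(0,\infty)$ almost surely, then the factor there can be replaced by
$$6+\log\big(1+\Lambda+\log(\kappa_{\max}/\kappa_{\min})\big).$$

The barrier is constructed backwards in time. At each date we choose the level that is best for a trader with zero deviation, given that the later barriers will be followed. Let $V_n(\delta,x,\kappa)$ be the cost of the resulting rule from date $n$.

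The main step compares $V_0$ with an arbitrary strategy. Let
$$J^0(\Theta)=\mathbb E\sum_{n=0}^N K_n\Big(X_n-\frac{\xi_n}2\Big)\xi_n$$
be the cost that $\Theta$ would have with $\delta=0$ and no resilience.

**Proposition 5.2 (Comparison with permanent impact).** For $\delta=0$, every strategy $\Theta$ on the grid and every $\lambda>0$,
$$V_0(0,x,\kappa)\le\Big(2+\frac\lambda2\Big)J(\Theta)+e^{-\lambda}J^0(\Theta).$$

The loss is thus at most logarithmic in the benefit $J^0/J$ that the optimal strategy draws from resilience. Both results are proved in Appendix B.

## 6 Example models in which every barrier is expensive

We call $K$ a *bounded diffusion* if it solves $dK_t=\mu(t,K_t)\,dt+\sigma(t,K_t)\,dW_t$ with Borel coefficients and the following holds from every starting point. A solution exists, is unique in law, stays in a deterministic compact subset of $(0,\infty)$, and satisfies $\mathbb E\int(|\mu|+\sigma^2)(t,K_t)\,dt<\infty$. Such a process has the integrability required in FSU, so the only hypothesis we give up is (1).

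**Theorem 6.1 (Lower bound).** Fix the resilience speed $\rho$.

(a) If $\Lambda\ge2$, there are a bounded diffusion, an initial value $\kappa$ and a grid such that
$$U_b^{cts}(0,1,\kappa)\ge\Big(\frac\Lambda2-\log\Lambda-2\Big)U^{dis}(0,1,\kappa).$$

(b) For every $N\ge1$, there are a bounded diffusion, an initial value $\kappa$ and a grid with $N+1$ dates such that
$$U_b^{cts}(0,1,\kappa)\ge\Big(\frac{\min\{\Lambda,\log N\}}{16}-\frac12\Big)U^{dis}(0,1,\kappa).$$

By (5), these are lower bounds for both $U_b^{cts}/U^{cts}$ and $U_b^{dis}/U^{dis}$. In particular, the coefficient $1/2$ of $\Lambda$ in Theorem 5.1 cannot be improved.

### 6.1 A model with three regimes

Fix an integer $m\ge2$ and $a\in(0,1)$. Define
$$\theta=\frac{1-a}{1+a},\qquad S_j=1+(j-1)\theta,\qquad \varphi=\frac{a^{m-1}}6,$$
$$\gamma=\frac{\varphi}{1-\varphi},\qquad \bar k=\frac{S_2}{2\varphi},\qquad \nu=\frac{\varphi}{8S_m^2}.$$
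For $i=1,\dots,m$, put
$$p_i=2^{i-m-1}a^{i-1},\qquad \pi_i=p_ia^{m-i}=2^{i-m-1}a^{m-1}.$$
Let $p_0=1-\sum_{i=1}^m p_i>0$ and $\pi=p_0+\frac12\sum_{i=1}^m\pi_i\le1$. Choose a number of rounds $\bar r$ with
$$(1-\pi_1\varphi/2)^{\bar r}\le\frac1{4S_m^2}. \tag{6}$$
Finally, put
$$Q_r=(\pi\nu)^{1-r},\qquad b_r=\nu Q_{r+1}=Q_r/\pi,\qquad k_{r,j}=\bar k\,b_r\,a^{m-j}\quad(1\le j\le m).$$
Note that $k_{r,j}\ge3b_r$.

The market is in one of three regimes H, M and L. It starts in H, and L is absorbing. Round $r=1,\dots,\bar r$ consists of the following moves and trading windows. Each move affects only the regime from which it starts.

1. For $j=1,\dots,m$ in turn:
   - H moves to M with probability $p_j/(1-p_1-\dots-p_{j-1})$;
   - window $j$ takes place, with *level* $k_{r,j}$;
   - if $j<m$, M moves to L with probability $1-a$.
2. M moves to H with probability $1/2$.
3. One more window takes place, with a small level $\varepsilon$. We call it the *dip*.
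4. M moves to H with probability $\gamma$, and otherwise to L.
5. H moves to L with probability $1-\nu$.

A terminal window $(T',T]$ follows the last round. Starting a round in H, the market enters M just before window $i$ with probability $p_i$. It does so and is still in M at window $m$ with probability $\pi_i$.

**Lemma 6.2 (Realisation by a diffusion).** For all small $\varepsilon>0$, there are a bounded diffusion $K$ and a regime chain as above, on a Brownian filtration, with the following properties.

- (i) Moves and windows occupy successive deterministic intervals, and the non-terminal windows are open. The outcome of a move is known at its end and has the prescribed law given the past at its start.
- (ii) The integral of $\rho$ from $0$ to the end of the last round is at most $\varepsilon$. The same holds over the terminal window.
- (iii) During a window in regime M, $K$ equals a deterministic function of time. Its minimum is the level of the window and is attained at the centre.
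- (iv) $K\ge1/\varepsilon$ outside the windows, and also in regime H during non-terminal windows.
- (v) In the terminal window, $K\ge Q_{\bar r+1}$ in regime H, with equality at $T$. In regime L, $K_T=\varepsilon$.

### 6.2 Costs with and without a barrier

The dip is useful only to a trader whose deviation is almost zero. A trader who enters M at window 1 has $m$ windows ahead of her, and it pays to use them and give up the dip. For a trader who enters late it does not. In the late windows one would therefore like to buy when the deviation is positive and wait when it is zero.

A barrier cannot do this. Since the weights $\pi_i$ double at each step, what a barrier loses on late entrants outweighs what it gains on early ones. An unconstrained trader gains very little in one round, but her gains compound over the rounds.

In the next two propositions $\delta=0$ and $x=1$, and all parameters other than $\varepsilon$ are fixed.

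**Proposition 6.3 (Cost of barrier strategies).** As $\varepsilon\to0$, we have $U_b^{cts}\ge\frac12-O(\sqrt\varepsilon)$.

**Proposition 6.4 (A cheaper strategy).** Suppose that
$$\Lambda>\log(1/\nu)=(m-1)\log(1/a)+\log(48S_m^2). \tag{7}$$
For small $\varepsilon$, on every grid that contains the $\bar r(m+1)$ centres of the non-terminal windows,
$$U^{dis}\le\frac{S_2\,(S_m+3/4)}{2S_m^2}+\frac\varepsilon2 .$$

Lemma 6.2 and both propositions are proved in Appendix C.

*Proof of Theorem 6.1.* We have $S_m^2/(S_m+3/4)>S_m-1$. Hence, under (7) and for small $\varepsilon$,
$$\frac{U_b^{cts}}{U^{dis}}\ge\frac{S_m-1}{S_2}=\frac{(m-1)(1-a)}2. \tag{8}$$

(a) We may assume that $R:=\Lambda/2-\log\Lambda-2$ is positive. Take $a=1-2R/(m-1)$, so that the right-hand side of (8) equals $R$. As $m\to\infty$, the right-hand side of (7) tends to $2R+\log48+2\log(1+R)$. This is less than $\Lambda$, because $\log48<4$ and $1+R\le\Lambda$. So (7) holds for large $m$.

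(b) We may assume that $L:=\min\{\Lambda,\log N\}>8$. Take $a=1/2$ and $m=\lfloor L/4\rfloor\ge2$. Then $S_m=(m+2)/3\le m$ and $\pi_1\varphi/2=8^{-m}/3$. The choice $\bar r=6m8^m$ satisfies (6), since $e^{-2m}\le1/(4m^2)$. Induction from $m=2$ gives
$$\bar r(m+1)+1\le e^{4m}\le N,\qquad (m-1)\log2+\log(48S_m^2)<4m\le\Lambda .$$
So (7) holds, and the window centres fit into a grid with $N+1$ dates. By (8), the ratio is at least $(m-1)/4\ge L/16-1/2$. $\square$

## 7 A second wait region

**Definition 7.1 (WR-BR-WR rule).** In discrete time, a WR-BR-WR rule is given by Borel functions $0\le\alpha\le\beta\le\infty$ of $(t_n,\kappa)$. At each date $n<N$, it makes the trade (4) if $\alpha(t_n,K_n)\le Z_n<\beta(t_n,K_n)$ and waits otherwise.

This is the shape found in Proposition 7.2 of FSU. The case $\alpha=0$ is a barrier.

**Theorem 7.2 (Two wait regions suffice).** For every grid there is a WR-BR-WR rule whose cost from every initial state is at most
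$$4\,U^{dis}(\delta/2,x,\kappa)\le4\,U^{dis}(\delta,x,\kappa).$$

The proof, in Appendix D, needs only the Standing Assumption.

## 8 Concluding discussions

### Summary

Without the convexity condition, the WR-BR theorem holds up to a factor $\Lambda/2+6$ in the settings of Theorem 5.1. Bounded diffusions show that this is sharp to leading order. In discrete time, one additional threshold replaces this factor by an absolute constant.

### Follow-up questions and open problems

- Our bounds in $\Lambda$ differ by $\log\Lambda+8$, and our bounds in $\log N$ differ by a constant factor. What are the exact asymptotics?
- What is the best constant in Theorem 7.2? We do not claim that $4$ is optimal.
- Is the loss from a barrier bounded over time-homogeneous diffusions with constant resilience, or at least over Cox-Ingersoll-Ross processes?

## A Auxiliary results

**Lemma A.1 (Shape of the value functions).** For $n<N$ and fixed $\kappa$, we have $U_n=x^2u(\delta/x)$ and $W_n=x^2w(\delta/x)$. The functions $u$ and $w$ are nonnegative, increasing and concave, with Lipschitz constants $1$ and $a_n$ respectively. An optimal strategy exists in discrete time.

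*Proof.* Use backward induction in (3). Homogeneity of degree two is preserved. For fixed $\xi$, the expression in braces is increasing and concave in $\delta$, with slope at most $\xi+a_n(x-\xi)\le x$. These properties pass to the minimum. The expression is continuous in $\xi$ and Borel in the state, so its smallest minimiser is a Borel optimal rule. $\square$

**Lemma A.2 (Buying up to a given ratio).** Start from $(\delta,x)=(d,1)$ with illiquidity $k$, and buy until the ratio equals $s\in[d,\infty)$. The remaining position is $p=(d+k)/(s+k)$, and the trade costs $(1-p)(d+sp)/2$. For any function $w$, this cost plus $p^2w(s)$ equals
$$H_k(d,s):=\frac d2+\frac{s-d}2\,p+\frac{2w(s)-s}2\,p^2=d+\frac k2-(d+k)^2h_k(s), \tag{9}$$
where
$$h_k(s):=\frac{s+k/2-w(s)}{(s+k)^2}.$$
If $w\ge0$ has Lipschitz constant less than $1$, then on each $[d,\infty)$ the function $h_k$ has a positive maximum and a compact set of maximisers.

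*Proof.* The equation $d+k(1-p)=sp$ determines $p$. The trade is paid at the average of the deviations $d$ and $sp$. Its cost is also $d+k/2-p^2(s+k/2)$, the cost of buying everything minus that of buying the remainder. This gives (9). Finally, $h_k$ is continuous, is positive for large $s$, and tends to $0$. $\square$

**Lemma A.3 (Bounds along an optimal strategy).** Let $\Theta$ be optimal in discrete time. Put $Y_n=W_n(D_{n+},X_{n+},K_n)$ for $n<N$, and $Y_N=0$.

(a) On $\{\xi_n>0\}$, we have $D_{n+}X_{n+}\le2Y_n$ and $D_nX_n\le2U_n(D_n,X_n,K_n)$.

(b) If $\delta=0$, then $J^0(\Theta)\le MJ(\Theta)$ with $M=\min\{e^\Lambda,2N+1\}$. If also $K\in[\kappa_{\min},\kappa_{\max}]$, one may take $M=2\Gamma^2$, where $\Gamma=1+\Lambda+\log(\kappa_{\max}/\kappa_{\min})$.

*Proof.* (a) For the first inequality we may assume $X_{n+}>0$. Reducing $\xi_n$ by a small $h>0$ saves $D_{n+}h-K_nh^2/2$. By homogeneity and monotonicity in the deviation, the continuation cost becomes at most $(1+h/X_{n+})^2Y_n$. Optimality and $h\to0$ give the claim. The second inequality follows from $D_nX_n\le D_n\xi_n+D_{n+}X_{n+}$.

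(b) Formula (2) gives $J^0\le e^\Lambda J$. The process $Y$ is the conditional expected remaining cost, so it is a nonnegative supermartingale with $\mathbb EY_n\le J$. By (a),
$$K_n(X_n-\xi_n/2)\xi_n=K_n\xi_nX_{n+}+K_n\xi_n^2/2\le2Y_n+K_n\xi_n^2/2 .$$
Summing gives $J^0\le(2N+1)J$.

For the last claim, sum the identity
$$D_{n+}X_{n+}-D_nX_n=K_n(X_n-\xi_n/2)\xi_n-(D_n+K_n\xi_n/2)\xi_n .$$
The product $DX$ is zero before the first purchase and decreases between purchases. Hence
$$J^0=J+\mathbb E\sum_{n<N}(1-a_n)D_{n+}X_{n+}\le J+2\Lambda\,\mathbb E\max_nY_n .$$
By the pathwise form of (2), $Y_n\le\kappa_{\max}x^2/2$ and $J\ge e^{-\Lambda}\kappa_{\min}x^2/2$. Integrating the maximal inequality $\mathbb P(\max_nY_n\ge y)\le\min\{1,J/y\}$ gives $\mathbb E\max_nY_n\le\Gamma J$. Finally, $1+2\Lambda\Gamma\le2\Gamma^2$. $\square$

The next lemma is the known solution for constant liquidity; see Obizhaeva and Wang (2013) and Alfonsi, Fruth, and Schied (2010).

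**Lemma A.4 (Equally spaced trades).** With $a$ and $S_n$ as in Section 6, the minimum of $\sum_{j,l=1}^na^{|j-l|}\xi_j\xi_l$ subject to $\sum_j\xi_j=z\ge0$ is $z^2/S_n$. It is attained at a nonnegative vector.

*Proof.* The case $n=1$ is trivial. For $n\ge2$, the matrix $(a^{|j-l|})$ is positive definite and maps $e=(1,1-a,\dots,1-a,1)/(1+a)$ to $(1,\dots,1)$. The entries of $e$ sum to $S_n$. Hence $ze/S_n$ is the minimiser. $\square$

## B Proof of the approximate WR-BR theorem

**Construction of the barrier.** Put $V_N=U_N$. Suppose that $V_{n+1}$ is homogeneous of degree two in $(\delta,x)$, and that $V_{n+1}(\cdot,1,\kappa)$ is nonnegative, increasing and 1-Lipschitz for every $\kappa$. Fix $\kappa$ and set
$$w(s)=\mathbb E_{t_n,\kappa}V_{n+1}(a_ns,1,K_{n+1}).$$
Let $h^*>0$ be the maximum of the corresponding function $h_\kappa$, and let $\beta=\beta(t_n,\kappa)$ be its largest maximiser. This is Borel in $\kappa$, because $\beta\ge c$ holds exactly when $\sup_{s\ge c}h_\kappa(s)=h^*$.

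By (9), the cost of rule (4) is $V_n=x^2v(\delta/x)$, where
$$v(d)=d+\frac\kappa2-(d+\kappa)^2h_\kappa(d\vee\beta).$$

**Lemma B.1 (Properties of the barrier cost).** The function $v$ is nonnegative, increasing and 1-Lipschitz, and $v\le w$. With $q=v(0)$,
$$\kappa\,\frac{v(s)-q}{s}\ge2q-\frac s2\qquad\text{for all }s>0. \tag{10}$$

*Proof.* As a cost, $v$ is nonnegative. On $[\beta,\infty)$ it equals $w$. On $[0,\beta]$ it is concave with slope at most $1$, and
$$v(d)\le w(d)\le w(\beta)=v(\beta).$$
A concave function that is maximal at the right endpoint is increasing. This proves the first sentence of the lemma.

Next, $q=\kappa/2-\kappa^2h^*$ and $v(s)\ge s+\kappa/2-(s+\kappa)^2h^*$. Eliminating $h^*$ gives
$$\kappa(v(s)-q)\ge2qs-\frac{s^2}2+\frac{qs^2}\kappa,$$
which implies (10). $\square$

The lemma also shows that the construction can be continued down to $n=0$.

*Proof of Proposition 5.2.* We average the barrier cost over rescalings of the deviation:
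$$G_n(\delta,x,\kappa):=\frac1\lambda\int_0^\lambda V_n(\lambda e^{-t}\delta,x,\kappa)\,dt .$$
Averaging over a logarithmic scale is a familiar device in competitive analysis; see, e.g., El-Yaniv, Fiat, Karp, and Turpin (2001).

We have $G_n(0,x,\kappa)=V_n(0,x,\kappa)$ and $G_N\le\delta x+\kappa x^2/2$. Since $v\le w$,
$$G_n(\delta,x,\kappa)\le\mathbb E_{t_n,\kappa}G_{n+1}(a_n\delta,x,K_{n+1}). \tag{11}$$

Now fix $n<N$ and $\kappa$, and write $G_n=x^2g(d)$ with $d=\delta/x$. For $d>0$,
$$g(d)=\frac1\lambda\int_{\lambda e^{-\lambda}d}^{\lambda d}\frac{v(s)}s\,ds,\qquad g'(d)=\frac{v(\lambda d)-v(\lambda e^{-\lambda}d)}{\lambda d}\in[0,1].$$
Thus $g(d)\le q+d$. From (10) and $v(\lambda e^{-\lambda}d)\le q+\lambda e^{-\lambda}d$, we get
$$\kappa g'(d)\ge2q-\frac{\lambda d}2-\kappa e^{-\lambda}.$$
Consequently,
$$\partial_xG_n-\kappa\,\partial_\delta G_n=x\big(2g(d)-(d+\kappa)g'(d)\big)\le\Big(2+\frac\lambda2\Big)\delta+e^{-\lambda}\kappa x .$$
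The function $G_n$ is continuous up to $\delta=0$ and $x=0$. Integrating along a purchase of size $\xi\in[0,x]$ therefore gives
$$G_n(\delta,x,\kappa)-G_n(\delta+\kappa\xi,x-\xi,\kappa)\le\Big(2+\frac\lambda2\Big)\Big(\delta+\frac\kappa2\xi\Big)\xi+e^{-\lambda}\kappa\Big(x-\frac\xi2\Big)\xi. \tag{12}$$
Apply (12) and (11) alternately along $\Theta$, and bound $G_N$ by the cost of the last trade. All terms are integrable, since $K$ has finite first moments. Taking expectations proves the claim. $\square$

*Proof of Theorem 5.1.* Apply Proposition 5.2 to an optimal strategy, with $\lambda=\log(2M)$ and $M$ from Lemma A.3(b). The same argument works from any starting date, so
$$V_n(0,x,\kappa)\le R\,U_n(0,x,\kappa),\qquad R:=\tfrac52+\tfrac12\log(2M).$$
In case (c) this holds at almost every state that is reached, by the Markov property.

Now let $\delta\ge0$, and let $\tau$ be the first date at which an optimal strategy buys. Since $v\le w$, the barrier cost is at most the cost of waiting until $\tau$ and following the barrier afterwards. Using the Lipschitz bound and Lemma A.3(a), we obtain
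$$\begin{aligned}V_0(\delta,x,\kappa)&\le\mathbb EV_\tau(D_\tau,x,K_\tau)\le\mathbb E\big[D_\tau x+V_\tau(0,x,K_\tau)\big]\\&\le(2+R)\,\mathbb EU_\tau(D_\tau,x,K_\tau)=(2+R)\,U^{dis}(\delta,x,\kappa).\end{aligned}$$
For $M\le3\min\{e^\Lambda,N\}$, the factor is at most $6+\frac12\min\{\Lambda,\log N\}$. For $M=2\Gamma^2$, it is at most $6+\log\Gamma$. This proves the discrete-time statements.

For continuous time, take any strategy and postpone its purchases in $[t_{n-1},t_n)$ to $t_n$. The integrands in (2) are continuous and bounded by $1+\sup_tK_t$. By dominated convergence, the cost of the postponed strategy tends to the original cost as the mesh tends to zero. Hence $U^{dis}\to U^{cts}$, and the remaining claims follow from $U_b^{cts}\le U_b^{dis}$. $\square$

## C Proofs for the example models

*Proof of Lemma 6.2.* Choose time intervals as in (i) and (ii). At each stage between moves, let $y_H,y_M,y_L$ be the probabilities that the chain ends in H, given its current regime.

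We have $y_L=0<y_H$. We also have $0<y_M<y_H$ whenever M can be occupied. Indeed, $y_M=\gamma y_H$ at the dip, and $y_M=\frac{1+\gamma}2y_H$ at window $m$. Going backwards, an exit move multiplies $y_M$ by $a$. An entry move replaces $y_H$ by a strict convex combination of $y_M$ and $y_H$.

Each move therefore splits one value $y$ into two values $l<y<u$ with mean $y$. The values of the other possible regimes are unchanged and lie outside $(l,u)$. On the interval $[t',t'')$ of this move, put
$$\varsigma(t,y)=\frac{(y-l)^+(u-y)^+}{\sqrt{t''-t}},$$
and put $\varsigma=0$ outside the moves.

The equation $dY_t=\varsigma(t,Y_t)\,dW_t$ has a pathwise unique solution on $[t',t'')$, because $\varsigma$ is Lipschitz in $y$ on compact subintervals. The solution is a bounded martingale and extends continuously to $t''$. Started outside $(l,u)$, it is constant.

Started inside $(l,u)$, it is a deterministic time change of $d\tilde Y=(\tilde Y-l)(u-\tilde Y)\,dW$ run for infinite time. Its quadratic variation is finite, so its limit lies in $\{l,u\}$. The martingale property gives the prescribed probabilities. Started from the initial value of $y_H$, the process $Y$ thus realises the chain.

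Set $K_t=\exp f(t,Y_t)$, where
$$f(t,y)=(1-\chi(t))\big(\log(1/\varepsilon)+y\big)+\chi(t)\tilde f(y).$$
Here $\chi$ is smooth with values in $[0,1]$ and vanishes outside the windows. It equals $1$ at the centres of the non-terminal windows and at $T$. The function $\tilde f$ is affine and depends on the window:

- in a non-terminal window, $\tilde f(y_M)$ is the logarithm of the level and $\tilde f(y_H)=\log(1/\varepsilon)$;
- in the terminal window, $\tilde f(0)=\log\varepsilon$ and $\tilde f(1)=\log Q_{\bar r+1}$.

For small $\varepsilon$, the function $f$ is smooth and is affine in $y$ with positive slope, and (iii)–(v) hold.

Since $\exp f(t,\cdot)$ is a bijection from $\mathbb R$ to $(0,\infty)$, Itô's formula gives an equation for $K$ that inherits existence and uniqueness. From any starting point, $Y$ is a bounded martingale, so $\mathbb E\int\varsigma^2dt<\infty$. Hence $K$ is a bounded diffusion. $\square$

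For the remaining proofs, let $u_r$ be the start of round $r$, with $u_1=0$, and let $u_{\bar r+1}$ be the end of the last round. Given a strategy, put
$$x_r=X_{u_r}\mathbf 1_{\{\text{regime H at }u_r\}},\qquad P_r=\tfrac12Q_r\,\mathbb Ex_r^2 .$$
Then $P_1=1/2$.

*Proof of Proposition 6.3.* Let $\Theta$ follow a barrier $\beta$. We may assume $J(\Theta)\le1/2$. The constants in $O(\cdot)$ below do not depend on $\varepsilon$, $\beta$ or $\Theta$.

Let $\zeta$ be the total quantity bought at times when $K\ge1/\varepsilon$. By (2), $e^{-\Lambda}\mathbb E\zeta^2/(2\varepsilon)\le1/2$, so $\mathbb E\zeta=O(\sqrt\varepsilon)$. By (ii), (iv) and (v), the expected cost in the terminal window is at least $P_{\bar r+1}-O(\sqrt\varepsilon)$.

It therefore suffices to prove, for the cost $C_r$ incurred in $[u_r,u_{r+1})$, that
$$\mathbb EC_r+P_{r+1}\ge P_r-O(\sqrt\varepsilon). \tag{13}$$

Fix $r$, and write $b=b_r$ and $x=x_r$. Let $A_0$ be the event that the round starts in H and M is not entered. Let $A_i$ be the event that M is entered just before window $i$ and is still occupied at window $m$. Given the past at $u_r$ and regime H, these events have probabilities $p_0$ and $\pi_i$.

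Let $\xi_j$ be the quantity bought in window $j$. Let $\bar D,\bar X$ be the deviation and the position at the end of window $m$. On $A_i$,
$$x-\sum_{j=i}^m\xi_j-\zeta\le\bar X\le x-\sum_{j=i}^m\xi_j. \tag{14}$$

**Step 1: Reduction to a pathwise quantity.** Suppose M was entered at window $i$ and is occupied at window $j$. The cost in window $j$ is then at least
$$e^{-\varepsilon}\Big(\sum_{l=i}^{j-1}k_{r,l}\xi_l+\tfrac12k_{r,j}\xi_j\Big)\xi_j .$$
This quantity is known at the end of window $j$, at which time $A_i$ has conditional probability $a^{m-j}$. Multiplying it by $a^{j-m}\mathbf 1_{A_i}$ thus preserves its expectation. So the expected cost in windows $1,\dots,m$ is at least
$$e^{-\varepsilon}\sum_{i=1}^m\mathbb E\Big[\mathbf 1_{A_i}\frac{\bar kb}2\sum_{j,l=i}^ma^{|j-l|}\xi_j\xi_l\Big].$$

We now bound the other contributions to the left-hand side of (13), up to $O(\mathbb E\zeta)$. Recall that $\nu Q_{r+1}=b$.

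- On $A_0$, the contribution to $P_{r+1}$ is $bx^2/2$.
- On $A_i$, with conditional probability $1/2$ the market returns to H before the dip. The contribution to $P_{r+1}$ is then $b\bar X^2/2$.
- Otherwise the market is in M during the dip. Let $y$ be the position at the end of the dip. The purchases since window $m$ cost at least $e^{-\varepsilon}\bar D(\bar X-y)$, and the contribution to $P_{r+1}$ is $\gamma by^2/2$.

Define
$$\psi(D,X)=\min_{0\le y\le X}\Big\{D(X-y)+\frac{\gamma b}2y^2\Big\}=D'X-\frac{D'^2}{2\gamma b},\qquad D'=D\wedge\gamma bX .$$
This function is increasing in both arguments and $\gamma b$-Lipschitz in $X$. We have shown that
$$\mathbb EC_r+P_{r+1}\ge\frac b2\,p_0\,\mathbb Ex^2+e^{-\varepsilon}\sum_{i=1}^m\mathbb E[\mathbf 1_{A_i}\Psi_i]-O(\sqrt\varepsilon), \tag{15}$$
where
$$\Psi_i=\frac{\bar kb}2\sum_{j,l=i}^ma^{|j-l|}\xi_j\xi_l+\frac b4\bar X^2+\frac12\psi(\bar D,\bar X).$$

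Let $\beta_j$ be the supremum of $\beta(t,K_t)$ over window $j$ in regime M. By (iii), this number is deterministic. In particular, it does not depend on when M was entered. Let $j^*$ be the largest $j\le m$ with $\beta_j>\gamma b$, and put $j^*=0$ if there is none.

**Step 2: Entry at $i>j^*$.** Work on $A_i$. Let $z=\xi_i+\dots+\xi_m$, and let $z_t$ be the part of it bought up to and including time $t$. By (B2) and $k_{r,j}\ge3b$, for $d\Theta$-almost every $t$ in these windows,
$$3be^{-\varepsilon}z_t\le D_{t+}\le\gamma bX_{t+}\le\gamma b(x-z_t).$$
Taking the essential supremum of $z_t$ gives
$$D^\circ:=3be^{-\varepsilon}z\le\gamma b(x-z),$$
which also holds if $z=0$. In particular, $z\le x-z$ for small $\varepsilon$.

Since $\bar D\ge D^\circ$, (14) and the formula for $\psi$ give $\psi(\bar D,\bar X)\ge D^\circ(x-z)/2-O(\zeta)$. Hence
$$\Psi_i\ge\frac b4\big((x-z)^2+3z(x-z)\big)-O(\zeta+\varepsilon)\ge\frac b4x^2-O(\zeta+\varepsilon). \tag{16}$$

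**Step 3: Entry at $i\le j^*$.** Work again on $A_i$. By (B1), there is a time $u$ in window $j^*$ with $D_{u+}\ge\gamma bX_{u+}$. From then until the end of the round, the deviation is at least $e^{-\varepsilon}\gamma bX_{u+}$. Therefore
$$\psi(\bar D,\bar X)\ge e^{-\varepsilon}\gamma b\bar X^2/2 .$$
By (B2), purchases in windows $j^*+1,\dots,m$ occur only while $X_{t+}\ge e^{-\varepsilon}X_{u+}$. They therefore total at most $\varepsilon$.

Put $z=\xi_i+\dots+\xi_{j^*}$ and $S=S_{j^*-i+1}$. Lemma A.4 and (14) give
$$\Psi_i\ge\frac{\bar kb}{2S}z^2+\frac{(1+\gamma)b}4(x-z)^2-O(\zeta+\varepsilon).$$
Recall that $\bar k=S_2/(2\varphi)$ and $1+\gamma=1/(1-\varphi)$. The minimum over $z$ of the first two terms is
$$\frac{bx^2/4}{1+\varphi(S/S_2-1)} .$$
We have $S-S_2=(j^*-i-1)\theta$, and $1/(1+t)\ge1-t$ for $t>-1$. Hence
$$\Psi_i\ge\frac b4x^2\Big(1-\frac{\varphi\theta}{S_2}(j^*-i-1)\Big)-O(\zeta+\varepsilon). \tag{17}$$

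**Step 4: Averaging over the entry time.** If $j^*\ge1$, then
$$\sum_{i=1}^{j^*}\pi_i(j^*-i-1)=\pi_{j^*}\sum_{l=0}^{j^*-1}2^{-l}(l-1)\le\pi_{j^*}\sum_{l=0}^\infty2^{-l}(l-1)=0 .$$
Inserting (16) and (17) into (15) therefore gives
$$\mathbb EC_r+P_{r+1}\ge\frac b2\Big(p_0+\frac12\sum_{i=1}^m\pi_i\Big)\mathbb Ex^2-O(\sqrt\varepsilon).$$
Since $b\pi=Q_r$, this is (13). $\square$

*Proof of Proposition 6.4.* Take $\varepsilon$ so small that $e^{-\Lambda+\varepsilon}\le\nu$. Consider the following strategy, which trades only at window centres and at $T$.

- If M is entered at window 1 of round $r$, split $\varphi x_r$ over windows $1,\dots,m$ as in Lemma A.4. Follow this schedule for as long as the regime is M, and do not buy in the dip.
- If M is entered later, buy nothing in windows $1,\dots,m$. If the regime is M at the dip, buy everything there.
- Buy any remainder at $T$.

Since $(1+\gamma)(1-\varphi)^2=1-\varphi$,
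$$\mathbb Ex_{r+1}^2=\nu\Big(p_0+\frac12\sum_{i=2}^m\pi_i+\frac{\pi_1}2(1-\varphi)\Big)\mathbb Ex_r^2=\nu\Big(\pi-\frac{\pi_1\varphi}2\Big)\mathbb Ex_r^2 .$$
Using $\pi\le1$ and (6), we obtain
$$P_r-P_{r+1}=\frac{\pi_1\varphi b_r}4\,\mathbb Ex_r^2,\qquad P_{\bar r+1}\le\frac1{8S_m^2}. \tag{18}$$

Following (2), we charge to each purchase $\xi$ at time $t$ its own cost $K_t\xi^2/2$ and its effect on all later purchases.

Given the past at $u_r$ and regime H, the scheduled purchase in window $j$ takes place with probability $p_1a^{j-1}$. For $j\le l$ we have $p_1a^{l-1}k_{r,j}=\pi_1\bar kb_ra^{l-j}$. By Lemma A.4, the own costs and mutual effects of the scheduled purchases have conditional expectation at most
$$\pi_1\bar kb_r\,\frac{\varphi^2x_r^2}{2S_m}.$$

Every other later purchase takes place in a later round or at $T$. A purchase in a later round requires surviving move 5, which has conditional probability at most $\nu$. By time $T$, the deviation has been multiplied by a factor of at most $\nu$. The effect on these purchases therefore has conditional expectation at most $\pi_1\bar kb_r\cdot\varphi x_r\cdot2\nu x_r$.

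By (18), the expected charge to the scheduled purchases of round $r$ is at most
$$(P_r-P_{r+1})\Big(\frac{2\bar k\varphi}{S_m}+8\bar k\nu\Big)=(P_r-P_{r+1})\Big(\frac{S_2}{S_m}+\frac{S_2}{2S_m^2}\Big).$$
The terminal purchase in H has expected charge $P_{\bar r+1}$. A purchase at illiquidity $\varepsilon$ completes the order and is charged at most $\varepsilon/2$. Summing, and using $P_1=1/2$ and $S_2\ge1$, proves the claim. $\square$

## D Proof of Theorem 7.2

Fix $n<N$ and $\kappa$. Let $u,w$ be as in Lemma A.1, and let $w'$ be the right derivative of $w$. With the notation of Lemma A.2, $u(d)=\min_{s\ge d}H_\kappa(d,s)$.

**Step 1: Where buying can help.** Put
$$A(s)=2w(s)-s,\qquad B(s)=2w(s)-(2s+\kappa)w'(s).$$
The function $A$ is concave with $A(0)\ge0$. Let $s_1=\sup\{s:A(s)\ge0\}\in[0,\infty]$. The function $B=2(w-sw')-\kappa w'$ is increasing, because $w$ is concave. Let $s_0=\inf\{s:B(s)>0\}\in[0,\infty]$.

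Almost everywhere,
$$(s+\kappa)^3h_\kappa'(s)=A(s)-(s+\kappa)w'(s)=B(s)-s(1-w'(s))\le\min\{A(s),B(s)\}.$$
So $h_\kappa$ is decreasing up to $s_0$ and from $s_1$ on.

Let $E=\{d:u(d)<w(d)\}$. If $E$ is empty, set $\alpha=\beta=0$, so that the rule waits. Otherwise $s_0<s_1$ and $E\subset[0,s_1)$. In this case put
$$d_*=\inf E,\qquad \alpha=2d_*,\qquad \beta=2s_1 .$$
These thresholds are Borel in $\kappa$, because $u$ and $w$ are continuous in the ratio and Borel in $\kappa$.

For $d\in(d_*,s_1)$, the function $H_\kappa(d,\cdot)$ has a finite minimiser $\hat s$ with
$$d\vee s_0\le\hat s\le s_1. \tag{19}$$
If $d\ge s_0$, this follows by truncating any minimiser at $s_1$. If $d<s_0$, pick $d'\in E$ with $d'<d$. The maximum of $h_\kappa$ on $[d',\infty)$ exceeds $h_\kappa(d')$, and hence every value on $[d',s_0]$. It is therefore attained beyond $s_0$, and we can again truncate at $s_1$.

**Step 2: Buying up to $s_1$.** For $p=(d+\kappa/2)/(s+\kappa/2)$, define
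$$\tilde H(d,s)=\tfrac14(1-p)(d+sp)+p^2w(s),$$
extended by continuity to $s=\infty$. Compared with $H_\kappa$, the illiquidity is halved and only half of the trading cost is counted.

Applying (9) with $k=\kappa/2$ and $2w$ in place of $w$ gives, almost everywhere,
$$\partial_s\tilde H(d,s)=-\frac{(d+\kappa/2)^2}{2(s+\kappa/2)^3}\big(A(s)+B(s)\big).$$
This is nonpositive on $(s_0,s_1)$. For $d\in(d_*,s_1)$ and $\hat s$ as in (19), we conclude that
$$\tilde H(d,s_1)\le\tilde H(d,\hat s)\le H_{\kappa/2}(d,\hat s)\le H_\kappa(d,\hat s)=u(d). \tag{20}$$
For the third inequality, use the first expression in (9). It is increasing in $p$ because $A(\hat s)\ge0$, and $p=(d+k)/(\hat s+k)$ is increasing in $k$. By continuity, $\tilde H(d,s_1)\le u(d)$ also holds at $d=d_*$.

**Step 3: Induction.** Let $\xi$ be the trade that the rule makes at $(\delta,x,\kappa)$ with $x>0$, and put $d=\delta/(2x)$. We claim that
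$$\Big(\delta+\frac\kappa2\xi\Big)\xi+4W_n\Big(\frac{\delta+\kappa\xi}2,\,x-\xi,\,\kappa\Big)\le4U_n\Big(\frac\delta2,x,\kappa\Big). \tag{21}$$
If the rule buys, then $d\in[d_*,s_1)$ and the left-hand side equals $4x^2\tilde H(d,s_1)$, so Step 2 applies. If it waits, then $d\notin E$, and both sides equal $4x^2w(d)$.

At date $N$, we have $\delta x+\kappa x^2/2\le4U_N(\delta/2,x,\kappa)$. Backward induction with (21) shows that the rule costs at most $4U_n(\delta/2,x,\kappa)$ from every date $n$. Monotonicity in $\delta$ completes the proof. $\square$
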